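\documentclass[11pt]{article}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{A Short Proof of Global Optimality for Relay Placement
\\
in One-Dimensional Seafloor Optical Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A chain of optical wireless relays on the seafloor can carry deep-sea
sensor data to a sink, and its throughput depends on the spacing of the
relays. For traffic generated uniformly along a line segment, Inoue,
Kodama, and Kimura solved the resulting non-convex placement problem
using the theory of reverse-convex programming. This paper gives a short
elementary proof of their solution. We compare an arbitrary feasible
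placement with an explicit one at the first link where the former is
longer, and apply convexity once. The proof requires only that the
transmission rate be a continuous, strictly decreasing, convex function
of distance. We also correct the original statement in the case where
additional relays bring no gain: the optimal value is right, but the
spacings must be listed in the opposite order.
\end{abstract}

\section{Introduction}

Observation of the deep seafloor produces large volumes of data far from
land. Optical wireless links are fast enough to carry such data, but
their rate falls quickly with distance, so a long stretch of seafloor has
to be covered by a chain of relays. The links of this chain are loaded
unevenly, because those near the sink forward the traffic of all the
others. The spacing of the relays therefore determines how much traffic
the network can sustain.

Inoue, Kodama, and Kimura \cite{Inoue20} introduced this architecture as
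the \textit{seafloor optical wireless network} (SOWN) and determined the
best spacing on a line segment with uniform traffic. Their main theorem
\cite[Th.\ 7]{Inoue20} gives the longest chain of $N$ links that supports
a prescribed traffic density. Either a single link is already optimal, or
one starts at the far end and makes each link as long as its load
permits. A companion theorem \cite[Th.\ 10]{Inoue20} turns this into a
throughput-optimal placement for a segment of given length.

\subsubsection*{Motivation}

The construction is greedy, but its optimality is not automatic:
shortening a remote link relieves all the links nearer the sink, which
might then gain more length than was lost. The proof in \cite{Inoue20}
excludes this possibility through a structure theorem for reverse-convex
programs, five auxiliary lemmas, and a case analysis of derivatives. It
is natural to ask for a direct reason why no such trade is profitable.

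\subsubsection*{Contributions}

We give this reason in the form of a \textit{comparison lemma}: for a
convex, strictly decreasing rate function, a chain of $N$ links with no
link above capacity is never longer than a chain of $N$ links with no
link below capacity. Its proof is a single string of inequalities, and it
yields optimality in both cases of the main theorem. The companion
theorem then follows by rescaling, without examining the recursion or the
transition between the cases.

These proofs use no result of \cite{Inoue20} and no optimization theory.
They also dispense with two hypotheses made there, namely that the rate
function is continuously differentiable and that it vanishes at infinity.
For completeness, we derive in a few lines the threshold and decay
results of \cite{Inoue20}, each of which uses one of these hypotheses.

One assertion has to be corrected. In the single-link case, the vector
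printed in \cite[Th.\ 7 (i)]{Inoue20} is infeasible unless $N=1$ or the
parameters lie on the boundary between the two cases. We prove the
theorem with this vector reversed, which leaves all optimal values
unchanged; see Remark \ref{remark:correction}.

\subsubsection*{Organization}

Section \ref{sec:related} discusses earlier work, and Section
\ref{sec:model} sets up the placement problem. Section \ref{sec:global}
proves the comparison lemma and states the theorems, whose remaining
steps are carried out in the appendices. Section \ref{sec:conclusions}
gives a summary.

\section{Related works}
\label{sec:related}

The model, the subproblem, the recursion, and the theorems reproved here
are due to Inoue et al.\ \cite{Inoue20}. Their argument starts from a
theorem of Hillestad and Jacobsen \cite{Hillestad80} on basic optimal
solutions of reverse-convex programs. It then tracks the largest number
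of zero coordinates in an optimal solution across problems of different
dimensions. We know of no other proof of their theorems. Two of our
ingredients have counterparts in their paper: our function $F_q$ is the
iteration map of their Appendix A after a change of variable, and the
rescaling from which we obtain continuity appears in their Appendix B,
where it links the subproblem to the original problem. Khalil and Saeed
\cite{Khalil21} have also applied reverse-convex programming to
underwater relay placement, with magnetic-induction links.

Balancing the nodes of a linear network is an older idea. Cheng et al.\
\cite{Cheng04} and Chen et al.\ \cite{Chen05} studied non-uniform sensor
placement on a line with lifetime objectives. Chattopadhyay et al.\
\cite{Chatto12} considered relays between a single source and a sink, and
showed by linear programming duality that, for fixed positions, a power
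allocation equalizing the rates is optimal.

Proving an equalizing configuration optimal by comparing it with an
arbitrary one is also a familiar strategy. In approximation theory it is
expressed by the sandwich property; see Farkas et al.\ \cite{Farkas16}.
Tilli and Zucco \cite{Tilli19} treated minimax partitions of an interval
with costs that are monotone under inclusion of subintervals. That
monotonicity can fail here, since extending a link away from the sink,
within a fixed segment, lowers both its rate and its load. Convexity
takes its place in our argument.

\section{Model}
\label{sec:model}

We use the model of \cite{Inoue20}. Fix $L>0$ and an integer $N \geq 1$,
and put $\mathcal{N} = \{1,2,\ldots,N\}$. The sink is at $x_0=0$, and the
relays are at $0 \leq x_1 \leq \cdots \leq x_N = L$. Link $i$ joins
$x_{i-1}$ to $x_i$; it has length $d_i = x_i - x_{i-1}$ and capacity
$R(d_i)$. The following assumption is in force throughout.

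\begin{assumption}\label{assumption:R}
The rate function $R:[0,\infty) \to [0,\infty)$ is continuous, strictly
decreasing, and convex. In particular, $R(x)>0$ for every $x \geq 0$.
\end{assumption}

Traffic arises uniformly on $[0,L]$ at rate $q$ per unit length, and link
$i$ carries all the traffic arising beyond its midpoint. The capacity
constraints are thus
\begin{equation}
q\biggl(\frac{d_i}{2} + \sum_{n=i+1}^N d_n\biggr) \leq R(d_i),
\quad i \in \mathcal{N},
\label{eq:capacity}
\end{equation}
where an empty sum is zero. Let $\mathcal{D}_q$ be the set of
$\bm{d} \in [0,\infty)^N$ satisfying (\ref{eq:capacity}). The placement
problem is
\begin{equation}
\underset{q \geq 0,\ \bm{d} \in \mathcal{D}_q}{\mathrm{maximize}}
\;\; q
\quad \mathrm{s.t.} \;\; \sum_{n=1}^N d_n = L.
\tag{U}
\label{opt:U}
\end{equation}
Its optimal value is denoted by $q_{\sup}^*$. In \cite{Inoue20} this
number is interpreted as the stability limit of a queueing network, but
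the interpretation plays no role in the proofs.

\section{Global optimization method}
\label{sec:global}

As in \cite{Inoue20}, we first fix $q>0$ and ask for the longest feasible
chain:
\begin{equation}
\underset{\bm{d} \in \mathcal{D}_q}{\mathrm{maximize}}
\;\; \sum_{n=1}^N d_n.
\tag{S$_q$}
\label{opt:S}
\end{equation}
For $x \geq 0$, put
\[
g_q(x) = \frac{R(x)}{q} - \frac{x}{2},
\qquad
F_q(x) = x + g_q(x) = \frac{R(x)}{q} + \frac{x}{2}.
\]
Then $g_q$ is a strictly decreasing bijection from $[0,\infty)$ onto
$(-\infty, g_q(0)]$ with $g_q(0)>0$, and $F_q$ is convex. The $i$th
constraint in (\ref{eq:capacity}) reads
\begin{equation}
\sum_{n=i+1}^N d_n \leq g_q(d_i),
\quad\mbox{or equivalently}\quad
\sum_{n=i}^N d_n \leq F_q(d_i).
\label{eq:tail}
\end{equation}
Any non-negative vector obeying the reverse inequalities gives an upper
bound for (\ref{opt:S}):

\begin{lemma}[Comparison]\label{lemma:comparison}
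Let $\bm{d} \in \mathcal{D}_q$, and let $\bm{e} \in [0,\infty)^N$ satisfy
\begin{equation}
F_q(e_i) \leq \sum_{n=i}^N e_n, \quad i \in \mathcal{N}.
\label{eq:reverse}
\end{equation}
Then $\sum_{n=1}^N d_n \leq \sum_{n=1}^N e_n$.
\end{lemma}

\begin{proof}
Let $i$ be the smallest index with $d_i > e_i$; if there is none, we are
done. By (\ref{eq:reverse}) for the index $N$ and by (\ref{eq:tail}), we
have $g_q(e_N) \leq 0 \leq g_q(d_i)$. Hence $e_i < d_i \leq e_N$, and the
convexity of $F_q$ gives
\[
\sum_{n=i}^N d_n
\;\leq\; F_q(d_i)
\;\leq\; \max\{F_q(e_i),\, F_q(e_N)\}
\;\leq\; \sum_{n=i}^N e_n.
\]
Now add the inequalities $d_n \leq e_n$ for $n<i$.
\end{proof}

The main theorem is the following.

\begin{theorem}[{\cite[Th.\ 7]{Inoue20}, with (i) corrected}]
\label{theorem:main}
Let Assumption \ref{assumption:R} hold and let $q>0$.
\begin{itemize}
\item[(i)] When $g_q^{-1}(0) \geq g_q(0)$, the vector
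$\bm{d}^* = (g_q^{-1}(0), 0, \ldots, 0)$ solves (\ref{opt:S}).
\item[(ii)] When $g_q^{-1}(0) < g_q(0)$, every step of the recursion
\begin{equation}
d_i^* = g_q^{-1}\biggl(\sum_{n=i+1}^N d_n^*\biggr),
\quad i = N, N-1, \ldots, 1,
\label{eq:recursion}
\end{equation}
is defined. The resulting vector $\bm{d}^*$ satisfies
$0 < d_1^* < \cdots < d_N^* = g_q^{-1}(0)$ and solves (\ref{opt:S}).
\end{itemize}
\end{theorem}

\noindent
Given Lemma \ref{lemma:comparison}, it remains only to exhibit $\bm{e}$
in each case, which is done in Appendix \ref{appendix:main}.

\begin{remark}\label{remark:correction}
The vector printed in \cite[Th.\ 7 (i)]{Inoue20} is
$(0,\ldots,0,g_q^{-1}(0))$. For $N \geq 2$, its first $N-1$ constraints
read $g_q^{-1}(0) \leq g_q(0)$. Within case (i), it is therefore feasible
exactly when $N=1$ or $g_q^{-1}(0) = g_q(0)$, and it is then optimal by
Theorem \ref{theorem:main}. For a counterexample to the printed
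statement, take $N=2$, $R(x) = 3/(1+x)$, and $q=8$, so that
$g_q^{-1}(0) = 1/2 > 3/8 = g_q(0)$. The vector $(0,1/2)$ puts load $4$ on
the first link, whose capacity is $3$.
\end{remark}

We now return to (\ref{opt:U}). Write $\bm{d}_q^*$ for the solution in
Theorem \ref{theorem:main} and $x_{q,N}^* > 0$ for the sum of its
entries.

\begin{theorem}[{\cite[Th.\ 10]{Inoue20}}]\label{theorem:reduction}
Let Assumption \ref{assumption:R} hold.
\begin{itemize}
\item[(a)] The map $q \mapsto x_{q,N}^*$ is continuous and strictly
decreasing on $(0,\infty)$. It tends to $\infty$ as $q \to 0+$ and to $0$
as $q \to \infty$.
\item[(b)] For every $q>0$, the numbers $x_{q,N}^* - L$ and
$q_{\sup}^* - q$ are both positive, both negative, or both zero. The pair
$(q_{\sup}^*, \bm{d}_{q_{\sup}^*}^*)$ solves (\ref{opt:U}).
\end{itemize}
\end{theorem}

\noindent
See Appendix \ref{appendix:reduction} for the proof. This theorem
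justifies solving (\ref{opt:U}) by bisection on $q$, as in
\cite[Algorithm 1]{Inoue20}.

The two structural results that follow are not needed above. The first
tells which case of Theorem \ref{theorem:main} occurs.

\begin{corollary}[{\cite[Lemma 9 and Th.\ 12]{Inoue20}}]
Suppose in addition that $R(x) \to 0$ as $x \to \infty$. Define $L_0$ by
$R(L_0) = R(0)/2$, and put $q_0 = R(0)/L_0$. Case (i) occurs if and only
if $q \geq q_0$. At $q = q_{\sup}^*$, it occurs if and only if
$L \leq L_0$.
\end{corollary}

\begin{proof}
Since $g_q$ and $R$ are strictly decreasing,
\[
g_q^{-1}(0) \geq g_q(0)
\ \Leftrightarrow\ g_q(g_q(0)) \geq 0
\ \Leftrightarrow\ R\Bigl(\frac{R(0)}{q}\Bigr) \geq \frac{R(0)}{2}
\ \Leftrightarrow\ q \geq q_0.
\]
Equality holds throughout at $q=q_0$, so
$x_{q_0,N}^* = g_{q_0}(0) = L_0$. The last claim is now Theorem
\ref{theorem:reduction} (b) with $q=q_0$.
\end{proof}

The second says that the links shrink at least geometrically toward the
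sink.

\begin{theorem}\label{theorem:decay}
In case (ii) of Theorem \ref{theorem:main}, suppose in addition that $R$
has a finite right derivative at $0$, and put $\gamma = 1 + 1/g_q'(0)$.
Then $0<\gamma<1$ and $d_i^* \leq \gamma d_{i+1}^*$ for $1 \leq i < N$.
\end{theorem}

\noindent
This is proved in Appendix \ref{appendix:decay}. Iterating it gives both
bounds of \cite[Th.\ 13]{Inoue20}, without the case distinction made
there. (That theorem is printed with the hypothesis
$g_q^{-1}(0) > g_q(0)$, but its proof concerns case (ii).)

\section{Conclusions}
\label{sec:conclusions}

For a one-dimensional SOWN with uniform traffic and a continuous,
strictly decreasing, convex rate function, we reproved the optimal
placement theorems of Inoue, Kodama, and Kimura, correcting the order of
the spacings in the single-link case. Although the problem is non-convex,
global optimality has a simple certificate: a chain of the same total
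length in which no link is below capacity. When additional relays help,
the optimal placement is its own certificate.

\appendix

\section{Proof of Theorem \ref{theorem:main}}
\label{appendix:main}

Put $a = g_q^{-1}(0) > 0$ and $b = g_q(0)$, so that $F_q(a) = a$ and
$F_q(0) = b$.

(i) The vector $(a,0,\ldots,0)$ satisfies (\ref{eq:tail}). Since
$b \leq a$, the vector $\bm{e} = (0,\ldots,0,a)$ satisfies
(\ref{eq:reverse}). Both have sum $a$, so the former is optimal by Lemma
\ref{lemma:comparison}.

(ii) Write $s_i = \sum_{n=i}^N d_n^*$, with $s_{N+1}=0$. We show by
downward induction that $d_i^*$ is defined and positive and that
$s_i < b$. For $i=N$, this is $0<a<b$. For $i<N$, the induction
hypothesis gives $g_q(a) = 0 < s_{i+1} < b = g_q(0)$, so
$d_i^* = g_q^{-1}(s_{i+1})$ exists and equals $ta$ for some
$t \in (0,1)$. By convexity,
\[
s_i = d_i^* + g_q(d_i^*) = F_q(ta) \leq ta + (1-t)b < b,
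\]
which completes the induction. For $i<N$ we have $s_{i+1} > s_{i+2}$, and
applying $g_q^{-1}$ gives $d_i^* < d_{i+1}^*$. Finally,
(\ref{eq:recursion}) says that $\bm{d}^*$ satisfies (\ref{eq:tail}) with
equality for every $i$. It is thus feasible, and it is optimal by Lemma
\ref{lemma:comparison} with $\bm{e} = \bm{d}^*$.
\qed

\section{Proof of Theorem \ref{theorem:reduction}}
\label{appendix:reduction}

Abbreviate $X(q) = x_{q,N}^*$. Replacing $\bm{d}$ by $\theta\bm{d}$ with
$0<\theta \leq 1$ multiplies the left side of (\ref{eq:capacity}) by
$\theta$ and does not decrease the right side. Hence, for $p,q>0$,
\begin{equation}
\bm{d} \in \mathcal{D}_p, \quad 0 < \theta \leq \min\{1, p/q\}
\quad\Rightarrow\quad \theta\bm{d} \in \mathcal{D}_q.
\label{eq:scaling}
\end{equation}

(a) For $0<p<q$, we claim that
\[
\frac{p}{q}\,X(p) \leq X(q) < X(p).
\]
The first inequality follows from (\ref{eq:scaling}) with
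$\bm{d} = \bm{d}_p^*$ and $\theta = p/q$. For the second, note that
$F_q < F_p$ pointwise, so $\bm{d}_q^*$ satisfies all the constraints
(\ref{eq:tail}) for $p$ strictly. By continuity, it stays in
$\mathcal{D}_p$ when its first entry is slightly increased.

The claim shows that $X$ is strictly decreasing and that
$|\log X(p) - \log X(q)| \leq |\log p - \log q|$, so $X$ is continuous.
For any $t>0$, the vector $(t,0,\ldots,0)$ lies in $\mathcal{D}_q$ once
$q \leq 2R(t)/t$, so $X(q) \to \infty$ as $q \to 0+$. The first
constraint in (\ref{eq:capacity}) gives $X(q) \leq 2R(0)/q$, so
$X(q) \to 0$ as $q \to \infty$.

(b) For $q>0$, the set $\mathcal{D}_q$ contains a vector with sum $L$ if
and only if $L \leq X(q)$. Necessity is the optimality of $X(q)$, and
sufficiency is (\ref{eq:scaling}) with $p=q$, $\bm{d} = \bm{d}_q^*$, and
$\theta = L/X(q)$. By (a), the largest such $q$ exists and is the unique
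root of $X(q) = L$. This root is therefore $q_{\sup}^*$, and
$(q_{\sup}^*, \bm{d}_{q_{\sup}^*}^*)$ solves (\ref{opt:U}). The assertion
about signs follows because $X$ is strictly decreasing.
\qed

\section{Proof of Theorem \ref{theorem:decay}}
\label{appendix:decay}

Put $m = -g_q'(0)$, so that $\gamma = 1 - 1/m$. Since $g_q$ is convex,
$g_q(x) - g_q(y) \leq m(y-x)$ for $0 \leq x \leq y$. In the notation of
Appendix \ref{appendix:main}, the choice $(x,y) = (0,a)$ gives
$a < b \leq ma$, so $m>1$ and $0<\gamma<1$. The choice
$(x,y) = (d_i^*, d_{i+1}^*)$ gives
\[
d_{i+1}^* = s_{i+1} - s_{i+2} = g_q(d_i^*) - g_q(d_{i+1}^*)
\leq m(d_{i+1}^* - d_i^*),
\]
that is, $d_i^* \leq \gamma d_{i+1}^*$.
\qed

\end{document}
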